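# A WATER-FILLING LAW FOR THE EXCESS KL OF ACTIVATION STEERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cheapest way, in KL, to raise an expected token score is to tilt the next-token distribution exponentially. A narrow readout usually cannot produce this tilt, so activation steering pays a positive excess KL. We determine the size of that excess. For a Gaussian readout of large width $d$ behind RMSNorm, with prescribed baseline logits and a prescribed score, optimal steering costs as much as editing the logits directly under an explicit norm penalty. The result concerns the global optimum of a nonconvex problem. It allows large tilts and binding budgets, provided a typical logit is only slightly disturbed. When the budget is slack, the penalty is a ridge term whose coefficient $\kappa$ solves $\sum_i q_i/(q_i+\kappa)=d$ for the target law $q$. An event consisting of $k$ likely tokens then has excess $(1+o(1))\kappa\lambda^2k/2$ at tilt $\lambda$. For arbitrary readouts, including trained ones, we prove budget-free lower bounds in terms of the probability mass beyond rank $d$. At small tilts their constants are sharp, and no readout chosen without knowledge of the token ranking improves on the Gaussian value on average. For random rewards, the lower bound accumulates over whole generations.

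## 1 INTRODUCTION

Activation steering adds a vector to a hidden state of a frozen language model to promote some property of its output (Turner et al., 2023; Rimsky et al., 2024). The vector has $d$ coordinates, whereas the next-token distribution has $m\gg d$. Some side effects are therefore unavoidable. The basic quantitative question is how large they must be.

Anonymous (2026) makes this question precise. Among distributions that raise the mean of a token score $f$ by a given amount, the closest to the baseline $p_0$ in KL is a tilt $q\propto p_0e^{\lambda f}$ (Csiszár, 1975). The *excess KL* is the additional cost paid by the best intervention of bounded norm. That paper characterizes when the excess vanishes. It also shows that the excess is positive for digits and other lexical events in three pretrained models, because most of each score vector lies outside the readout range. Its lower bound has an exponentially small constant, and it leaves open whether the practical cost is large.

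To see what should decide the answer, consider raising ten digit logits by $\lambda$. The rows of the readout overlap, so the shortest vector that does this disturbs every other logit slightly. We call the disturbance *crosstalk*. The remaining activation coordinates can cancel it on roughly $d$ tokens, and KL weights each token by its probability. The cost should thus depend on how much probability lies beyond rank $d$. A Euclidean range residual contains no such information.

**Main result and consequences.** Define the *water level* $\kappa$ by $\sum_i q_i/(q_i+\kappa)=d$. For Gaussian readouts with small crosstalk and a slack budget, we prove

$$\text{excess KL}=(1+o(1))\min_{x\in\mathbb R^m}\Big\{D_{\rm KL}\big(\mathrm{softmax}(\log p_0+x)\,\|\,q\big)+\frac\kappa2\|x\|^2\Big\}.$$

A binding budget raises the water level in an explicit way (Theorem 1). For lexical events, the formula separates over tokens and becomes a reverse water-filling sum at large tilts. If token probabilities decay as $i^{-\alpha}$, a fixed event of likely tokens has excess of order $d^{-\alpha}$, even when its range residual tends to one.

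**Beyond Gaussian readouts.** Every readout pays for the mass beyond rank $d$, whatever the budget or intervention layer (Theorem 4). If its steering directions do not depend on the token ranking, the water-filling value is the best possible average cost at small tilts (Theorem 5). We also treat readouts with a learned subspace and rewards on whole generations.

**Relation to prior work.** Fisher-based steering methods use the local quadratic approximation to KL (Wang et al., 2026; Entesari et al., 2026; Picozzi, 2026), and Park et al. (2026) optimize the opposite KL orientation under a probe constraint. We evaluate the globally optimal cost at a finite tilt. Work on the softmax bottleneck asks which distributions a narrow readout represents (Yang et al., 2018). Recent results show that leading probabilities and sparse laws can be fitted (Basri & Jacobs, 2026; Zucchet et al., 2026), and Enoch & Dohmatob (2026) derive width scaling laws for a random-features bigram model. Steering must also preserve a prescribed tail, within a budget and through a normalization.

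The equation for $\kappa$ is familiar as the implicit regularization of random projections and least-squares interpolation (Dereziński et al., 2020; Hastie et al., 2022), which describe the quadratic approximation to our problem. Picozzi (2026) uses the same sum as an effective dimension of the output Fisher metric. Our main tool is Gaussian min–max comparison (Gordon, 1985; Thrampoulidis et al., 2015). It has been applied to nonconvex losses in proportional limits by Montanari & Zhou (2022) and Vilucchio et al. (2025). Here the token weights are arbitrary, $m$ may be superpolynomial in $d$, and a vanishing optimum must be found to relative accuracy. Theorem 5 is related to the design of frames for random erasures (Haikin et al., 2021).

## 2 THE BENCHMARK AND THE READOUT MODEL

### 2.1 Excess KL and the regularized gap

We use the model of Anonymous (2026). A context gives a state $h_0\in\mathbb R^d$ of norm $H$. For a readout $W\in\mathbb R^{m\times d}$ and $\varepsilon>0$, put

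$$N_\varepsilon(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}},\qquad p_h=\mathrm{softmax}(WN_\varepsilon(h)).\tag{1}$$

Write $z_0=N_\varepsilon(h_0)$, $x_0=Wz_0$ and $p_0=p_{h_0}$. For a nonconstant score $f$ and a tilt $\lambda>0$, let $g=\lambda f$ and $q=\mathrm{softmax}(x_0+g)$. Every law $p$ satisfies

$$D_{\rm KL}(p\|p_0)-D_{\rm KL}(q\|p_0)=D_{\rm KL}(p\|q)+\mathbb E_pg-\mathbb E_qg.\tag{2}$$

The *excess KL* and the *regularized gap* at budget $r$ are

$$\mathcal E_r=\inf_{\substack{\|h-h_0\|\le r\\ \mathbb E_{p_h}f\ge\mathbb E_qf}}D_{\rm KL}(p_h\|p_0)-D_{\rm KL}(q\|p_0),\qquad \mathcal G_r=\inf_{\|h-h_0\|\le r}D_{\rm KL}(p_h\|q).\tag{3}$$

The first is $\mathcal K_r(\Delta)-\mathcal I(\Delta)$ in the notation of that paper, with $\Delta=\mathbb E_qf-\mathbb E_{p_0}f$. By (2), the second is the regret for the KL-regularized reward $\mathbb E_pg-D_{\rm KL}(p\|p_0)$, and $\mathcal E_r\ge\mathcal G_r\ge\mathcal G_\infty$. A lower bound on $\mathcal G_\infty$ also applies to earlier-layer steering, prompting, and fine-tuning with $W$ frozen.

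### 2.2 Generic readouts and the water level

A *generic readout* has independent $N(0,\sigma^2)$ entries conditioned on $Wz_0=x_0$, where $x_0$ is prescribed. Identifying $z_0^\perp$ with $\mathbb R^{d-1}$, we have

$$W(az_0+u/\sigma)=ax_0+Gu\qquad(u\perp z_0),\tag{4}$$

where $G$ is a standard Gaussian matrix. The baseline and the score do not depend on $G$. The intervention may depend on all three.

Let $\mathrm{osc}(v)=\max_iv_i-\min_iv_i$, $M=\mathrm{osc}(x_0)$ and $\tau=\sigma r/H$. A random displacement of length $r$ moves a typical logit by about $\tau$. A displacement aligned with one row moves its logit by about $\tau\sqrt d$.

Let $T_k(q)$ be the mass outside the $\lfloor k\rfloor$ most likely tokens. For $0<n<m$, define the water level $\kappa_n>0$ by

$$\mathrm{df}(\kappa_n)=n,\qquad \mathrm{df}(\mu)=\sum_i\frac{q_i}{q_i+\mu}.\tag{5}$$

Put $\kappa=\kappa_d$ and $v_n=\sum_iq_i\kappa_n/(q_i+\kappa_n)^2$. Note that $\kappa d\le1$.

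Asymptotic statements concern arbitrary sequences of instances with $d\to\infty$, $m\ge6d$, $\sigma\ge1$ and $\varepsilon/H^2\to0$. Finite budgets satisfy $0<r\le H/2$.

## 3 HOW MUCH KL DOES OPTIMAL STEERING WASTE?

### 3.1 Steering as penalized logit editing

Define a crosstalk penalty and a deterministic editing problem by

$$\Gamma_n(R)=\sup_{\mu\ge\kappa_n}\frac\mu2\Big[R^2-\tau^2\big(n-\mathrm{df}(\mu)\big)\Big],\tag{6}$$

$$\Phi_n=\min_{x\in\mathbb R^m}\Big\{D_{\rm KL}\big(\mathrm{softmax}(x_0+x)\,\|\,q\big)+\Gamma_n(\|x\|)\Big\}.\tag{7}$$

The penalty equals $\kappa_nR^2/2$ when $R^2\le\tau^2v_n$. For larger edits the budget binds, and the maximizing level $\mu$ exceeds $\kappa_n$. The penalty reaches $R^2/(2n)$ at $R^2=\tau^2n$ and is infinite afterwards (Lemma 9).

**Theorem 1 (The cost of optimal steering).** *Let $W$ be generic and fix $\eta\in(0,1/4)$. Put*

$$\Phi_-=\Phi_{(1+\eta)d},\qquad\Phi_+=\Phi_{(1-\eta)d},\qquad \bar t=\min\Big\{\tau,\;4\sqrt{\Phi_+/T_{5d}(q)}\Big\}.$$

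*Suppose that $\Phi_+\le1$ and $(1+M/\sigma^2)\bar t\to0$. For the lower bound, suppose also that*

$$M\varepsilon/H^2=o(\sqrt{\Phi_-}),\qquad \log\big(m+M+\sigma+\mathrm{osc}(g)+\tau^{-1}+\Phi_-^{-1}\big)=o(d).\tag{8}$$

*Then, with probability $1-e^{-\Omega(d)}$,*

$$(1-\eta)\Phi_-\le\mathcal G_r\le(1+\eta)\Phi_+.\tag{9}$$

*The same bounds hold for $\mathcal E_r$ if*

$$\Phi_+\big(1+\mathrm{osc}(g)^2\big)=o\big(\mathrm{Var}_q(g)\big).\tag{10}$$

*In both cases, an intervention with $\|h\|=\|h_0\|$ achieves the upper bound.*

The number $\bar t$ bounds the crosstalk of any competitive intervention. It is small if either the budget parameter $\tau$ is small or the predicted cost is small relative to the tail mass. Individual logits may still move by order $\bar t\sqrt d$, so the theorem goes beyond a Taylor approximation. Condition (8) excludes extreme numerical scales; the values of $\varepsilon/H^2$ measured by Anonymous (2026) are below $10^{-8}$. Condition (10) makes it cheap to meet the requested mean exactly.

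The main difficulty is that KL in this orientation is nonconvex in the logits. For the lower bound, we convert every good intervention into a deterministic logit edit with nearly the same cost. For the upper bound, we build a convex majorant of the loss around the optimal edit. A topological argument then meets the normalization and mean constraints together. Appendices A–C give the proof.

Call $q$ *regular* if $T_{5d}(q)\ge\nu d\kappa_{d/2}$ for a fixed $\nu>0$. This excludes an abrupt drop in probability near rank $d$.

**Corollary 2 (The ridge formula).** *Let $W$ be generic, $q$ regular, $r/H$ fixed, and $M=O(\sigma^2)$. Put*

$$\Phi_*=\min_x\Big\{D_{\rm KL}\big(\mathrm{softmax}(x_0+x)\,\|\,q\big)+\frac\kappa2\|x\|^2\Big\}.\tag{11}$$

*If $\Phi_*=o(\kappa d)$ and (8) holds with $\Phi_*$, then $\mathcal G_r/\Phi_*\to1$ in probability. If (10) also holds with $\Phi_*$, then $\mathcal E_r/\Phi_*\to1$ in probability.*

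### 3.2 Computing the cost of a lexical event

Let $\phi(y)=ye^y-e^y+1$.

**Corollary 3 (Water-filling for events).** *Let $q$ be regular and $f=\mathbf 1_E$, with $|E|(1+\lambda^2)=o(d)$. Then $\Phi_*=o(\kappa d)$ and*

$$\Phi_*=(1+o(1))\sum_{i\in E}\min_{x\in\mathbb R}\Big\{q_i\phi(x-\lambda)+\frac\kappa2x^2\Big\}.\tag{12}$$

*In particular,*

$$\Phi_*\sim\frac{\kappa\lambda^2|E|}{2}\quad\text{if }\ \frac{\min_{i\in E}q_i}{\kappa(1+\lambda^2)}\to\infty,\qquad\quad \Phi_*\sim\sum_{i\in E}\min\Big\{q_i,\frac{\kappa\lambda^2}2\Big\}\quad\text{if }\lambda\to\infty.$$

*Condition (10) holds with $\Phi_*$ whenever $q(E)$ is bounded away from $0$ and $1$.*

The last sum has the form of reverse water-filling in Gaussian rate–distortion theory (Cover & Thomas, 2006). Raising one logit by $\lambda$ costs $\kappa\lambda^2/2$ in crosstalk. The optimal edit gives up the event tokens whose target probabilities fall below that price.

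### 3.3 A solvable Zipf example

Leading next-token probabilities have been reported to follow approximate power laws (Narashiman et al., 2026). Suppose the ordered target probabilities are $Ci^{-\alpha}$, with $\alpha>1$ and $m/d\to\infty$. Comparing the sums with integrals shows that $q$ is regular and that

$$\kappa\sim C\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}d^{-\alpha},\qquad v_d\sim d/\alpha.$$

At the smallest budget that permits an edit of norm $R$, its penalty is $R^2/(2d)$. Multiplying that budget by about $\sqrt\alpha$ lowers the penalty to $\kappa R^2/2$. A constant factor in intervention norm thus saves a factor of order $d^{\alpha-1}$ in crosstalk cost.

For scale, $\alpha=3/2$, $d=576$ and $m=49{,}152$ give $\kappa\approx10^{-4}$. Take ten likely tokens, $\lambda=2$ and $q(E)=1/2$. The benchmark cost is $0.43$ nats, and the leading term of the excess is about $0.002$ nats. The explicit range bound of Anonymous (2026) is below $10^{-10}$ for the same target. These figures evaluate the formulas and are not measurements.

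## 4 THE COST IN ARBITRARY READOUTS

A trained readout may favor particular scores, but it cannot favor most of them. The first result makes no randomness assumption on the readout or the baseline.

**Theorem 4 (Every readout pays for the tail).** *Let $W\in\mathbb R^{m\times d}$ and $h_0$ be arbitrary.*

*(a) For any $\lambda>0$, let $\mathcal G^{(i)}_\infty$ be the gap for the indicator of token $i$. Then*

$$\sum_i\big[1+(e^\lambda-1)p_0(i)\big]\,\mathcal G^{(i)}_\infty\ \ge\ \phi(-\lambda)\,T_{d+1}(p_0).\tag{13}$$

*(b) For each $\eta\in(0,1)$ there are $\lambda_0,c,d_0>0$, depending only on $\eta$, with the following property. If $d\ge d_0$, all but a fraction $e^{-cd}$ of the scores $f\in\{-1,1\}^m$ satisfy*

$$\mathcal G_\infty\ \ge\ (1-\eta)\frac{\lambda^2}2\,T_{(1+\eta)d}(p_0)\qquad\text{for all }0<\lambda\le\lambda_0.\tag{14}$$

The range of tilts in (b) is uniform over readouts and baselines, which a Fisher expansion cannot provide. The constant $1/2$ is sharp. To see this, let the columns of $W$ on $z_0^\perp$ be large multiples of the coordinate vectors of the $d-1$ most likely tokens. Tilting those tokens alone leaves a gap of at most $(1+O(\lambda))\lambda^2T_{d-1}(p_0)/2$.

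That readout is tailored to one context. A language model uses the same readout in contexts with very different rankings. When the ranking is unknown, the water level itself is optimal.

**Theorem 5 (Generic readouts are optimal on average).** *Fix a positive law $p$ on $m\ge6d$ tokens and compute water levels from $p$. Let $p_0$ be a uniformly random permutation of $p$, and let $f$ be an independent uniform sign vector. Set $Wz_0=\log p_0$, and let $W$ be any fixed map on $z_0^\perp$. For $\eta\in(0,1)$, $d\ge d_0(\eta)$ and $\lambda\le\lambda_0(\eta)$,*

$$\mathbb E\,\mathcal G_\infty\ \ge\ (1-\eta)\frac{\lambda^2}2\,\kappa_{(1+\eta)d}\,d.\tag{15}$$

*Suppose further that $p$ is regular, $\lambda\to0$ and $\log(1/\kappa)=o(d)$. Then the infimum of $\mathbb E\,\mathcal G_\infty$ over such readouts is $(1+o(1))\lambda^2\kappa d/2$. Generic readouts with $M=O(\sigma^2)$ attain this value at every fixed relative budget $r/H$.*

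Appendix D proves both theorems.

## 5 EXTENSIONS AND SCOPE

**Learned directions.** The ridge formula persists when the readout has arbitrary structure on a subspace of dimension nearly linear in $d$. Moves within that subspace incur no crosstalk penalty.

**Proposition 6.** *Let $W$ be deterministic on a subspace $V\ni z_0$ and have independent $N(0,\sigma^2)$ entries on $V^\perp$. Let $\Phi_V$ be the minimum of (11) when $x_0$ is replaced by $Wz$, over $z\in V$ with $\|z\|\le1$ and with $q$ fixed. Suppose that $q$ is regular, $0<\Phi_V=o(\kappa d)$, some minimizer has $\mathrm{osc}(Wz)=O(\sigma^2)$, and*

$$\dim V\cdot\log\big(m+\sigma+\|W|_V\|+\mathrm{osc}(\log q)+\Phi_V^{-1}\big)=o(d).$$

*Then $\mathcal G_\infty/\Phi_V\to1$ in probability.*

**Whole generations.** Let $P_0$ be any autoregressive model of length $n$ with readout $W$. Give every prefix–token pair an independent uniform sign, and let the reward $R(y)$ be the sum of the signs along $y$. The KL-regularized optimum is $P^*\propto P_0e^{\lambda R}$.

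**Proposition 7.** *Fix $\eta\in(0,1)$, $d\ge d_0(\eta)$ and $\lambda\le\lambda_0(\eta)$. With probability at least $1-(2m)^{-n}$, every policy $P$ whose next-token logits lie in $\mathrm{range}(W)$ satisfies*

$$D_{\rm KL}(P\|P^*)\ge(1-\eta)\frac{\lambda^2}2\Big[\mathbb E_P\sum_{j=1}^nT_{(1+\eta)d}\big(P^*(\cdot\mid y_{<j})\big)-\frac{C_\eta n\log m}{d}\Big].$$

The bound covers feedback controllers that know the entire reward in advance.

**Limitations.** The exact formulas are asymptotic and require small crosstalk. They also require Gaussian weights outside a learned subspace. For a fully arbitrary readout, we prove lower bounds over families of scores, and a particular concept may be cheaper. We have not tested the formulas on pretrained checkpoints.

## 6 CONCLUSION

The range condition decides whether the minimum-KL target can be met exactly, but it does not determine the cost of missing it. For generic readouts with small crosstalk, that cost is the value of a penalized logit-editing problem. The penalty is set by the budget and by the water level of the target distribution. No readout avoids the cost of the probability tail for most scores. At small tilts and under an unknown token ranking, none improves on the generic value on average.

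## REFERENCES

Anonymous. Minimum-KL Activation Steering through a Normalized Linear Readout. Under review at ICLR 2027, 2026.

R. Basri and D. Jacobs. The Softmax Bottleneck Does Not Limit the Probabilities of the Most Likely Tokens. *ICLR*, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

I. Csiszár. I-Divergence Geometry of Probability Distributions and Minimization Problems. *Annals of Probability*, 3:146–158, 1975.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise Expressions for Random Projections: Low-Rank Approximation and Randomized Newton. arXiv:2006.10653, 2020.

J. Enoch and E. Dohmatob. Exact Scaling Laws for a Random-Features Bigram Model. arXiv:2610.19281, 2026.

T. Entesari, J. Zhang, D. Khashabi, and M. Fazlyab. Minimally Invasive Steering of Language Models. arXiv:2609.30218, 2026.

Y. Gordon. Some Inequalities for Gaussian Processes and Applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

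M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir. Asymptotic Frame Theory for Analog Coding. arXiv:2108.12618, 2021.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in High-Dimensional Ridgeless Least Squares Interpolation. *Annals of Statistics*, 50:949–986, 2022.

A. Montanari and K. Zhou. Overparametrized Linear Dimensionality Reductions: From Projection Pursuit to Two-Layer Neural Networks. arXiv preprint, 2022.

S. S. Narashiman, A. R. Venkatramanan, and N. Seshadri. The Geometry of Language Model Logits: Generic Structure and Learned Departures. arXiv:2610.18520, 2026.

K. Park, T. Nief, Y. J. Choe, and V. Veitch. The Information Geometry of Softmax: Probing and Steering. arXiv:2602.15293, 2026.

D. Picozzi. The Information Geometry of Large Language Models Is Shared, Learned, and Controllable. arXiv:2609.11063, 2026.

N. Rimsky, N. Gabrieli, J. Schulz, M. Tong, E. Hubinger, and A. Turner. Steering Llama 2 via Contrastive Activation Addition. *ACL*, 2024.

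M. Rudelson and R. Vershynin. Hanson–Wright Inequality and Sub-Gaussian Concentration. *Electronic Communications in Probability*, 18, 2013.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized Linear Regression: A Precise Analysis of the Estimation Error. *COLT*, 2015.

A. M. Turner et al. Steering Language Models with Activation Engineering. arXiv:2308.10248, 2023.

M. Vilucchio et al. Asymptotics of Non-Convex Generalized Linear Models in High-Dimensions: A Proof of the Replica Formula. arXiv preprint, 2025.

S. Wang, J. Zhao, Q. Cao, H. Yao, and L. Shu. FishBack: Pullback Fisher Geometry for Optimal Activation Steering in Transformers. arXiv:2605.17231, 2026.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the Softmax Bottleneck: A High-Rank RNN Language Model. *ICLR*, 2018.

L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro. A Non-Asymptotic Moreau Envelope Theory for High-Dimensional Generalized Linear Models. *NeurIPS*, 2022.

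N. Zucchet, H. D. Lee, and S. Linderman. Language Models Suffer from a Curse of Ambiguity. arXiv:2608.15448, 2026.

## A A SEPARABLE FORM OF THE STEERING COST

### A.1 The scalar loss

The function $\phi$ increases as its argument moves away from zero. Write $\phi(y)=y^2k(y)$, where $k(y)=\int_0^1ve^{vy}\,dv$. The function $k$ is increasing, with $k(-1)>1/4$, $k(0)=1/2$, $k(1)=1$ and $k(y+w)\le e^{|w|}k(y)$. Hence, for every $\theta>0$,

$$\begin{gathered}\phi(y)\ge\tfrac14\min\{y^2,1\},\qquad\phi(y+w)\le e^{|w|}k(y)(y+w)^2,\\ k(y)\le\min\{1+\phi(y),\ \tfrac12e^\theta+\phi(y)/\theta^2\}.\end{gathered}\tag{16}$$

For $y,s\in\mathbb R^m$, define

$$L(y)=\sum_iq_i\phi(y_i),\qquad Q(s)=\tfrac12\sum_iq_is_i^2.$$

If $p_i=q_ie^{y_i}$ is a probability vector, then $L(y+c\mathbf 1)=e^c(D_{\rm KL}(p\|q)+c-1)+1$. Thus

$$L(y)=D_{\rm KL}(p\|q),\qquad\min_cL(y+c\mathbf 1)=1-e^{-D_{\rm KL}(p\|q)}.\tag{17}$$

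**Lemma 8.** *Let $D,\delta\in(0,1]$, $s\in[0,1]^m$ and $L(y)+Q(s)\le2D$. If $|w_i|\le\delta(s_i+\sqrt D)$ for all $i$, then $L(y+w)\le L(y)+O(\delta D)$.*

*Proof.* By (16), $\phi(y_i+w_i)\le e^{2\delta}k(y_i)[(1+\delta)y_i^2+2w_i^2/\delta]$. Also $k(y_i)w_i^2\le2\delta^2[s_i^2+D+2\phi(y_i)]$. Multiply by $q_i$ and sum. □

### A.2 The crosstalk penalty

Call a triple $(x,s,t)$ *$n$-admissible* if

$$0\le t\le\tau,\qquad s\in[0,t]^m,\qquad\|x\|^2+\|t\mathbf 1-s\|^2\le nt^2.$$

Here $x$ is the intended edit, $t$ is the crosstalk before cancellation, and $s_i$ is the crosstalk left on token $i$.

**Lemma 9.** *$\Gamma_n(\|x\|)$ is the minimum of $Q(s)$ over $n$-admissible triples $(x,s,t)$. It has the values stated after (7).*

*Proof.* Let $R=\|x\|$, $\mu\ge\kappa_n$ and $\ell_i=q_i/(q_i+\mu)$. We have $q_is_i^2+\mu(t-s_i)^2\ge\mu\ell_it^2$, with equality at $s_i=(1-\ell_i)t$. Summing and using admissibility gives

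$$2Q(s)\ge\mu\big[R^2-t^2(n-\mathrm{df}(\mu))\big]\ge\mu\big[R^2-\tau^2(n-\mathrm{df}(\mu))\big].$$

For that choice of $s$, equality holds throughout if $R^2=t^2(n-\sum_i\ell_i^2)$ and either $\mu=\kappa_n$ or $t=\tau$. Taking $\mu=\kappa_n$ and varying $t$ covers $R^2\in[0,\tau^2v_n]$. Taking $t=\tau$ and varying $\mu$ covers $[\tau^2v_n,\tau^2n)$. Both quantities equal $\tau^2/2$ at $R^2=\tau^2n$, and both are infinite beyond it. □

By (17) and Lemma 9, every $n$-admissible triple and every $c$ satisfy

$$L(x-g+c\mathbf 1)+Q(s)\ge1-e^{-\Phi_n}.\tag{18}$$

At most $4n$ coordinates have $s_i<t/2$. Therefore

$$Q(s)\ge t^2T_{5d}(q)/8\qquad(n\le5d/4).\tag{19}$$

## B GAUSSIAN READOUTS AND SUBLEVEL SETS

In this appendix, $G$ is a standard Gaussian $m\times d'$ matrix with $d'\le d$ and $d'/d\to1$. The vectors $\gamma\in\mathbb R^m$ and $\xi\in\mathbb R^{d'}$ are independent standard Gaussians. We fix $\eta\in(0,1/4)$ and assume that $\bar t\le\tau$ and $\bar t\to0$.

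### B.1 Hitting a set

We use Theorem 3 of Thrampoulidis et al. (2015). For $u$ and $y$ ranging over compact sets and a continuous function $F$, put

$$\mathsf P=\min_u\max_y\{y^\top Gu+F(u,y)\},\qquad\mathsf A=\min_u\max_y\{\|u\|\gamma^\top y+\|y\|\xi^\top u+F(u,y)\}.$$

Then $\Pr(\mathsf P<c)\le2\Pr(\mathsf A\le c)$. If the sets are convex and $F$ is convex–concave, then also $\Pr(\mathsf P>c)\le2\Pr(\mathsf A\ge c)$.

The first inequality allows an additional minimization over a compact variable $X$ that appears only in $F$. To see this, append $\delta X$ to $u$, append independent columns to $G$, and let $\delta\to0$, as in Zhou et al. (2022).

**Lemma 10.** *Let $K\subset\mathbb R^m$ be closed and nonempty, let $t,\omega>0$, and put $\rho^2=\mathbb E\,\mathrm{dist}(t\gamma,K)^2/t^2$.*

*(a) If $\rho\ge\sqrt{d'}+1+\omega$, the probability that $Gu\in K$ for some $\|u\|=t$ is at most $2e^{-\omega^2/4}$.*

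*(b) If $K$ is compact and convex and $\rho\le\sqrt{d'}-1-\omega$, the probability that $Gu\in K$ for some $\|u\|\le t$ is at least $1-2e^{-\omega^2/4}$.*

*Proof.* Put $Z=\mathrm{dist}(t\gamma,K)/t-\|\xi\|$. Each term is a 1-Lipschitz function of a Gaussian vector, so it has variance at most one. Hence $|\mathbb EZ-(\rho-\sqrt{d'})|\le1$. Gaussian concentration bounds each one-sided deviation of $Z$ by $\omega$ with probability $e^{-\omega^2/4}$.

For (a), exhaust $K$ by compact subsets, which only increases $\rho$. For compact $K$, minimize over $\|u\|=t$ and $X\in K$, and maximize $y^\top(Gu-X)$ over $\|y\|\le1$. A hit means $\mathsf P=0$, and $\mathsf A=tZ_+$. Letting $c\downarrow0$ bounds the hitting probability by $2\Pr(Z\le0)$.

For (b), take $\|u\|\le t$, $\|y\|\le1$ and $F=-\max_{X\in K}y^\top X$. Then $\mathsf P=\min_u\mathrm{dist}(Gu,K)$. The choice $u=-t\xi/\|\xi\|$ gives $\mathsf A\le tZ_+$. Hence $\Pr(\mathsf P>0)\le2\Pr(Z>0)$. □

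### B.2 Removing the randomness from a nonconvex projection

Write $L_J$ for the part of $L$ indexed by $J$. Coordinates with small offsets are nearly quadratic and can be averaged. Coordinates with large offsets cannot be averaged, but the noise barely affects them.

**Lemma 11.** *Let $0<t\le\bar t$, $b\in\mathbb R^m$, $J=\{i:|b_i|\le\bar t^{1/2}\}$ and $D_1,D_2>0$. Put $K=\{y:L_J(y)\le D_1,\ L_{J^c}(y)\le D_2\}$. There are $x\in\mathbb R^m$ and $s\in[0,t]^m$ such that*

$$\|x\|^2+\|t\mathbf 1-s\|^2\le(1+o(1))\,\mathbb E\,\mathrm{dist}(b+t\gamma,K)^2,$$
$$L(b+x)+Q(s)\le(1+o(1))(D_1+D_2).$$

*The $o(1)$ terms depend only on $\bar t$.*

*Proof.* Choose a measurable nearest point $Y\in K$ to $b+t\gamma$. Clipping $Y_i$ to the interval between $0$ and $b_i+t\gamma_i$ would reduce both the loss and the distance. Therefore $Y_i=\rho_i(b_i+t\gamma_i)$ with $\rho_i\in[0,1]$. Put $A=\bar t^{-1/4}$ and $\omega=\Pr(|\gamma_1|>A)=o(1)$.

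*Coordinates in $J$.* Let $\mathbb E_i$ denote expectation given $|\gamma_i|\le A$, and put $\chi=\mathbb E_i\gamma_i^2=1-o(1)$. Define $b_i+x_i=\mathbb E_iY_i$ and $s_i=\mathbb E_i[\gamma_iY_i]/\chi$. Bessel's inequality gives

$$\mathbb E_iY_i^2\ge(b_i+x_i)^2+\chi s_i^2,\qquad\mathbb E_i(Y_i-b_i-t\gamma_i)^2\ge x_i^2+\chi(t-s_i)^2.$$

Clipping $s_i$ to $[0,t]$ preserves both inequalities. Under the conditioning, $|Y_i|\le\bar t^{1/2}+\bar t^{3/4}$. Thus $\phi(y)=(1+o(1))y^2/2$ at both $Y_i$ and $b_i+x_i$. Moreover, $\mathbb E_i\le\mathbb E/(1-\omega)$ on nonnegative variables. Summing proves the parts of the two bounds indexed by $J$.

*Coordinates outside $J$.* Draw independent copies of $(\gamma,Y)$. For each $i\notin J$, use the first copy in which $|\gamma_i|\le A$. The event that the first $j-1$ copies are rejected has probability $\omega^{j-1}$ and is independent of copy $j$.

Let $B$ be the sum of $(Y_i-b_i-t\gamma_i)^2$ over the selected coordinates. Its mean is at most $(1-\omega)^{-1}$ times the corresponding mean for one copy. The coordinates taken from the first copy have loss at most $D_2$. The others have expected loss at most $\omega D_2/(1-\omega)$.

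By Markov's inequality, $B\le(1+\omega^{1/4})\mathbb EB$ with probability at least $\omega^{1/4}/2$. The additional loss exceeds $\omega^{1/2}D_2$ with probability at most $2\omega^{1/2}$. We can therefore fix an outcome satisfying both bounds.

Set $b_i+x_i=\rho_ib_i$ and $s_i=\rho_it$. Since $t(1+|\gamma_i|)=o(\bar t^{1/2})$ and $|b_i|>\bar t^{1/2}$,

$$x_i^2+(t-s_i)^2=(1-\rho_i)^2(b_i^2+t^2)\le(1+o(1))(Y_i-b_i-t\gamma_i)^2.$$

For the same reason, $|b_i+x_i-Y_i|+s_i\le o(1)\min\{|Y_i|,1\}$. Then (16) gives $\phi(b_i+x_i)+s_i^2/2\le(1+o(1))\phi(Y_i)$. Summing completes the proof. □

**Proposition 12.** *Let $D\in(0,1]$ and $0<t_0\le\bar t$, with $\log(m/t_0)=o(d)$. Let $\mathcal B\subset\mathbb R^m$ be a deterministic set with a Euclidean $t_0/2$-net of size $e^{o(d)}$. With probability $1-e^{-\Omega(d)}$, we have $\|G\|\le3\sqrt m$ and the following holds. Whenever $b\in\mathcal B$, $t_0\le\|u\|\le\bar t$ and $L(Gu+b)\le D$, there is a $(1+\eta/2)d$-admissible triple with*

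$$0.9\|u\|\le t\le\bar t,\qquad L(x+b)+Q(s)\le(1+o(1))D.\tag{20}$$

*Proof.* The operator norm bound is standard. Take a grid in $[t_0,\bar t]$ starting at $t_0$, with spacing $t_0/(6\sqrt m)$. For each net point $b'$ and $j=1,\dots,d$, let $K_{b',j}$ be the set of Lemma 11 for the offset $b'$, with $D_1=jD/d$ and $D_2=(d+1-j)D/d$. For each $b'$, these $d$ sets cover $\{L\le D\}$.

Apply Lemma 10(a) to the closed $t$-neighborhood of $K_{b',j}-b'$, for each of the $e^{o(d)}$ choices of $(t,b',j)$. Passing to this neighborhood lowers $\rho$ by at most one. With probability $1-e^{-\Omega(d)}$, every choice that is hit by a vector of norm $t$ satisfies

$$\mathbb E\,\mathrm{dist}(b'+t\gamma,K_{b',j})^2\le(1+\eta/4)dt^2.$$

Given $(u,b)$, round $\|u\|$ down to a grid point $t$ and replace $b$ by a net point $b'$. This moves $Gu+b$ by at most $t_0\le t$, so some $(t,b',j)$ is hit. Lemma 11 supplies $(x',s)$, and we put $x=x'+b'-b$. Since $\|b'-b\|\le t/2$, the triple $(x,s,t)$ is $(1+\eta/2)d$-admissible for large $d$, and it satisfies (20). □

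### B.3 A convex majorant around a given edit

**Proposition 13.** *Fix $\delta\in(0,1)$. Let $(x,s,t)$ be $(1-\eta/2)d$-admissible with $0<t\le\bar t$, let $y\in\mathbb R^m$, and put $\Psi=L(y)+Q(s)$. There is a deterministic convex set $K\subset\{L\le(1+\delta)\Psi\}$ with the following property. Let $\beta\in\mathbb R$ and $\zeta\in\mathbb R^m$ be deterministic, with $|\beta|(1+\|y\|_\infty)=o(1)$ and $\|\zeta\|_\infty=o(t)$. Then, with probability $1-e^{-\Omega(d)}$, some $\|u\|\le t$ satisfies*

$$Gu+(1+\beta)(y-x)+\zeta\in K.$$

*Proof.* Define

$$\psi_i(w)=k(y_i)\big[(y_i+w)^2+(e^{|w|}-1)(|y_i|+|w|)^2\big].$$

By (16), $\psi_i(w)\ge\phi(y_i+w)$. The second summand is a product of nonnegative increasing convex functions of $|w|$, so $\psi_i$ is convex. Let

$$K=\Big\{Y:\sum_iq_i\psi_i(Y_i-y_i)\le(1+\delta)\Psi\Big\}.$$

This set is compact and convex.

Consider the random point $Y_i=(1+\beta)y_i+s_i(\gamma_i+\zeta_i/t)$. Uniformly in $i$,

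$$Y_i-y_i=s_i\gamma_i+o\big(s_i+\min\{|y_i|,1\}\big).$$

The first summand in the bracket defining $\psi_i$ has mean at most $(1+o(1))(y_i^2+s_i^2)$. The second has mean $o(y_i^2+s_i^2)$ by Cauchy–Schwarz. The last inequality in (16), with $\theta=\bar t^{1/2}$, now gives

$$\mathbb E\psi_i(Y_i-y_i)\le(1+o(1))\big(\phi(y_i)+s_i^2/2\big).$$

By Markov's inequality, $Y\in K$ with probability at least $\delta/3$.

Put $b=(1+\beta)(y-x)+\zeta$. Then

$$Y_i-b_i-t\gamma_i=(1+\beta)x_i-(t-s_i)(\gamma_i+\zeta_i/t).$$

This vector has mean squared norm at most $(1+o(1))(1-\eta/2)dt^2$, and its norm is $t$-Lipschitz in $\gamma$. Hence $\mathrm{dist}(t\gamma,K-b)/t\le\sqrt{(1-\eta/3)d}$ with probability at least $\delta/4$.

The left side has variance at most one. By Chebyshev's inequality, its root mean square is at most $\sqrt{(1-\eta/3)d}+O_\delta(1)$. Apply Lemma 10(b). □

## C NORMALIZATION, MEAN CALIBRATION, AND THE MAIN FORMULAS

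Subtracting constants from $x_0$ and $g$ changes no distribution in (4). We may therefore assume $\|x_0\|_\infty\le M$ and $\|g\|_\infty\le\mathrm{osc}(g)$. For large $d$, also $\|z_0\|^2\ge1/2$.

### C.1 The lower bound in Theorem 1

For $\|h-h_0\|\le r$, write $N_\varepsilon(h)=az_0+u/\sigma$ with $u\perp z_0$. The angle between $h$ and $h_0$ is acute and has sine at most $r/H$. Thus $a\ge0$ and $\|u\|\le\tau$. Both $\|N_\varepsilon(h)\|^2$ and $\|z_0\|^2$ lie in $[1-4\varepsilon/H^2,1]$, so

$$|a-1|\le|a^2-1|\le2\|u\|^2/\sigma^2+8\varepsilon/H^2.\tag{21}$$

Suppose that $D_{\rm KL}(p_h\|q)\le(1-\eta)\Phi_-$. Put $D=1-e^{-(1-\eta)\Phi_-}$ and $\zeta=(a-1)x_0$. By (17), $L(Gu+b)\le D$, where $b=\zeta-g+c\mathbf 1$ and $c$ is the minimizing constant.

Monotonicity of $\phi$ gives $|c|\le\|Gu+\zeta-g\|_\infty$. When $\|G\|\le3\sqrt m$, condition (8) therefore places $b$ in a deterministic centered ball $\mathcal B$ of radius $e^{o(d)}$ in $\mathrm{span}\{x_0,g,\mathbf 1\}$. Set $t_1=\min\{\bar t,\sqrt D/d\}$ and $t_0=t_1/m$. By (8), Proposition 12 applies, and we work on its event.

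If $\|u\|>\bar t$, then $\bar t<\tau$, so $\bar t^2T_{5d}(q)=16\Phi_+$. Multiply $u$ and $b$ by $\bar t/\|u\|$, which does not increase $L$. Proposition 12 and (19) give

$$1.62\,\Phi_+\le Q(s)\le(1+o(1))D.$$

This is impossible because $D\le\Phi_+$.

Hence $\|u\|\le\bar t$. If $\|u\|\ge t_0$, Proposition 12 gives an admissible triple satisfying (20). If $\|u\|<t_0$, the triple $(Gu,t_1\mathbf 1,t_1)$ has the same properties.

It remains to remove $\zeta$. By (21) and the hypotheses, we can write $\zeta=\zeta'+\zeta''$ with $\|\zeta'\|_\infty=o(t)$ and $\|\zeta''\|_\infty=o(\sqrt D)$. Put $x_i'=x_i+\zeta_i'(1-s_i/t)$. Since $\|x'-x\|\le o(1)\|t\mathbf 1-s\|$, the triple $(x',s,t)$ is $(1+\eta)d$-admissible. Moreover,

$$x_i'-g_i+c=(x_i+b_i)-\zeta_i's_i/t-\zeta_i''.$$

Lemma 8, (18) and (20) yield $1-e^{-\Phi_-}\le(1+o(1))D$. But $\Phi_-\le1$ implies $1-e^{-\Phi_-}-D\ge\eta\Phi_-/e\ge\eta D/e$. This contradiction proves the lower bound for $\mathcal G_r$, and hence for $\mathcal E_r$.

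### C.2 The upper bound in Theorem 1

Let $(x,s,t)$ be a $(1-\eta)d$-admissible triple attaining $\Phi_+$. At $x=0$, the KL term in (7) has a negative derivative in direction $g$, while the penalty is quadratic. Thus $x\ne0$ and $t>0$. By (19), $t\le\bar t$.

Choose $c$ to minimize $L(y)$, where $y=x-g+c\mathbf 1$. Since $Q(s)=o(1)$, (17) gives

$$\Psi:=L(y)+Q(s)=1-e^{Q(s)-\Phi_+}+Q(s)\le(1+o(1))(1-e^{-\Phi_+}).$$

We make two adjustments, neither of which increases $\Psi$. First, multiply $(s,t)$ by $1-\eta/4$. The triple becomes $(1-\eta/2)d$-admissible, with $t\le(1-\eta/4)\tau$. Second, clip each $y_i$ to the form $\rho_i(c-g_i)$ with $\rho_i\in[0,1]$. Keeping $\rho$ fixed, move $c$ to the nearest point of $[\min g,\max g]$, and reset $x=y+g-c\mathbf 1$. This increases no $|x_i|$ and gives $\|y\|_\infty\le\mathrm{osc}(g)$.

Put $\alpha_1=2t^2/\sigma^2$. Take $\beta_1=0$ for the bound on $\mathcal G_r$, and $\beta_1=4\sqrt{\Phi_+/\mathrm{Var}_q(g)}$ for the bound on $\mathcal E_r$. The hypotheses give $\alpha_1M=o(t)$ and $\beta_1(1+\mathrm{osc}(g))=o(1)$.

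Apply Proposition 13, with $\delta=\eta/20$ and $\zeta=-\alpha x_0$, at the corners $(\alpha,\beta)$ of $[0,\alpha_1]\times[-\beta_1,\beta_1]$. Interpolate the resulting vectors bilinearly. By convexity, we obtain a continuous map $u(\alpha,\beta)$ on the rectangle such that $\|u\|\le t$ and

$$Y:=Gu+(1+\beta)(c\mathbf 1-g)-\alpha x_0\in K.$$

Let $z=(1-\alpha)z_0+u/\sigma$, $p=\mathrm{softmax}(Wz)$ and $q^\beta\propto qe^{\beta g}$. Then $p\propto q^\beta e^Y$. Applying (17) with the weights $q^\beta$ gives

$$1-e^{-D_{\rm KL}(p\|q^\beta)}\le e^{\beta_1\mathrm{osc}(g)}L(Y)\le(1+\eta/10)(1-e^{-\Phi_+}).$$

Since $\Phi_+\le1$, it follows that throughout the rectangle

$$D_{\rm KL}(p\|q^\beta)\le(1+\eta)\Phi_+.\tag{22}$$

*Normalization.* The function $F_1=\|z\|^2-\|z_0\|^2$ is nonnegative at $\alpha=0$ and nonpositive at $\alpha=\alpha_1$. At a zero, $h=Hz/\|z_0\|$ has norm $H$ and satisfies $N_\varepsilon(h)=z$. Furthermore,

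$$\|h-h_0\|^2=H^2\Big(\alpha^2+\frac{\|u\|^2}{\sigma^2\|z_0\|^2}\Big)\le(1+o(1))\frac{H^2t^2}{\sigma^2}\le r^2.$$

For $\beta_1=0$, the intermediate value theorem and (22) prove the bound on $\mathcal G_r$.

*Mean calibration.* Put $F_2=\mathbb E_pg-\mathbb E_qg$. Direct expansion gives

$$D_{\rm KL}(p\|q^\beta)=D_{\rm KL}(p\|q)+D_{\rm KL}(q\|q^\beta)-\beta F_2.\tag{23}$$

At $\beta=\pm\beta_1$, we have $D_{\rm KL}(q\|q^\beta)=(1+o(1))\beta_1^2\mathrm{Var}_q(g)/2=(8+o(1))\Phi_+$. Equations (22) and (23) force $\beta F_2>0$ there.

Thus $F_1$ has opposite signs on one pair of opposite sides of the rectangle, and $F_2$ on the other pair. By the Poincaré–Miranda theorem they have a common zero. The corresponding intervention is within budget and has exactly the target mean. By (2), (22) and (23), its excess is at most $(1+\eta)\Phi_+$. □

### C.3 Proof of Corollaries 2 and 3

Let $d/2\le n\le5d/4$. Every token beyond rank $5d$ has $q_i/(q_i+\kappa_n)\le1/4$. Regularity therefore gives

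$$v_n\ge\frac{9}{16}\,\frac{T_{5d}(q)}{\kappa_n}\ge\frac{\nu d}2.$$

The derivative of $\log\kappa_n$ in $n$ is $-1/v_n$, so

$$\kappa_{(1\pm\eta)d}=e^{O(\eta)}\kappa.\tag{24}$$

We always have $\Gamma_n(R)\ge\kappa_nR^2/2$, with equality for $R^2\le\tau^2v_n$. In Corollary 2, $\tau$ is bounded below, and a minimizer of (11) has $\|x\|^2\le2\Phi_*/\kappa=o(d)$. Hence $\Phi_\pm=e^{O(\eta)}\Phi_*$. In particular, $\Phi_+\to0$ and $\bar t\to0$. Apply Theorem 1 and let $\eta\downarrow0$. This proves Corollary 2.

For Corollary 3, the edit $x=g$ gives $\Phi_*\le\kappa\lambda^2|E|/2=o(\kappa d)$. This also verifies (10), because $\mathrm{Var}_q(g)=\lambda^2q(E)(1-q(E))$ and $\kappa\le1/d$. By (17),

$$\Phi_*=(1+o(1))\min_{x,c}\big\{L(x-g+c\mathbf 1)+\kappa\|x\|^2/2\big\}.$$

Setting $c=0$ gives the sum in (12).

Conversely, by (16) each token outside $E$ contributes at least $\frac14\min\{c^2,1\}\,q_i\kappa/(q_i+\kappa)$. These contributions total at least $\frac14\min\{c^2,1\}\kappa(d-|E|)$. At the minimum, therefore, $c^2=O(\Phi_*/(\kappa d))$. Absorbing $c$ into the coordinates $x_i$ with $i\in E$ changes $\sqrt\kappa\|x_E\|$ by at most $|c|\sqrt{\kappa|E|}=o(\sqrt{\Phi_*})$. This proves (12).

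If $q_i/(\kappa(1+\lambda^2))\to\infty$, (16) forces the minimizer of the $i$th term to satisfy $|x-\lambda|=o(\lambda)$. If $\lambda\to\infty$, every $x$ has either $\phi(x-\lambda)\ge\phi(-\sqrt\lambda)=1-o(1)$ or $x\ge\lambda-\sqrt\lambda$. The choices $x=0$ and $x=\lambda$ give the matching upper bounds. □

### C.4 Proof of Proposition 6

Every normalized state has the form $z+u/\sigma$, with $z\in V$, $\|z\|\le1$ and $u\perp V$. Its logits are $Wz+Gu$, where $G$ has $d-\dim V=(1-o(1))d$ columns.

Take $\tau=1$ in the definition of admissibility. Let $\Phi_-$ be the minimum over $z$ of (7) at width $(1+\eta)d$ with $x_0=Wz$. Let $\Phi_+$ be the value at width $(1-\eta)d$ for the minimizer in the statement. As in Appendix C.3, $\Phi_\pm=e^{O(\eta)}\Phi_V$ and $\bar t=4\sqrt{\Phi_+/T_{5d}(q)}\to0$.

The offsets $b=Wz-\log q+c\mathbf 1$ lie in a ball of dimension at most $\dim V+2$. By the size hypothesis, this ball has a net of the size required in Proposition 12. The argument of Appendix C.1 applies with $\zeta=0$ and gives the lower bound.

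For the upper bound, apply the argument leading to (22) at the minimizing $z$, with $x_0=Wz$, $g=\log q-Wz$, $\beta=0$ and $\alpha=\alpha_1$. The state $(1-\alpha_1)z+u/\sigma$ has norm less than one, so it lies in the image of $N_\varepsilon$. Let $\eta\downarrow0$. □

## D LOWER BOUNDS FOR ARBITRARY READOUTS

Let $S=\mathrm{range}(W)+\mathbb R\mathbf 1$. The log-probability vector of every reachable law lies in $S$. In Appendices D.1 and D.2, order the baseline probabilities as $p_1\ge\dots\ge p_m$, and set $p_{m+1}=0$. For every integer $j\ge0$,

$$p_0=\sum_N(p_N-p_{N+1})\mathbf 1_{\{1,\dots,N\}},\qquad T_j(p_0)=\sum_N(p_N-p_{N+1})(N-j)_+.\tag{25}$$

### D.1 Proof of Theorem 4(a)

Choose any intervention for each singleton target $q^{(i)}$. By (17), its KL to that target is $\sum_jq_j^{(i)}\phi(\lambda(X-I)_{ij})$, where the rows of $X$ lie in $S$. We have $[1+(e^\lambda-1)p_i]q_j^{(i)}\ge p_j$. Monotonicity of $k$ and $\phi$ gives $\phi(\lambda y)\ge\phi(-\lambda)\min\{y^2,1\}$. The weighted sum of the divergences is therefore at least

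$$\phi(-\lambda)\sum_N(p_N-p_{N+1})\sum_{i,j\le N}\min\{(X-I)_{ij}^2,1\}.$$

Suppose that $e_N$ entries of the leading $N\times N$ block of $X-I$ exceed one in absolute value. Correcting those entries of $X$ gives a block of rank at most $d+1+e_N$. Its squared Frobenius distance from the identity is at least $N-d-1-e_N$. The inner sum is thus at least $N-d-1$, and (25) finishes the proof. □

### D.2 Truncated least squares and proof of Theorem 4(b)

For a uniform sign vector $f$, weights $w\ge0$ and a cutoff $\Lambda\ge1$, define

$$\mathcal L(w)=\inf_{x\in S}\sum_iw_i\min\{(x_i-f_i)^2,\Lambda^2\},\qquad R_S(w)=\mathbb E_f\min_{x\in S}\sum_iw_i(x_i-f_i)^2.$$

The function $\mathcal L$ is increasing, concave, positively homogeneous, and $\Lambda^2$-Lipschitz in $\ell_1$. We have $q\ge e^{-2\lambda}p_0$ and $\phi(\lambda y)\ge\frac12\lambda^2e^{-\lambda\Lambda}\min\{y^2,\Lambda^2\}$. Hence (17) gives

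$$\mathcal G_\infty\ge e^{-(\Lambda+2)\lambda}\,\frac{\lambda^2}2\,\mathcal L(p_0).\tag{26}$$

**Lemma 14.** *For $\delta,\theta\in(0,1)$ there are $\Lambda,c>0$ with the following property. If $w$ has $N$ nonzero entries, all in $[\delta,1/\delta]$, then for every subspace $S$,*

$$\Pr\big(\mathcal L(w)<R_S(w)-\theta N\big)\le2e^{-cN}.$$

*Proof.* The choice $x=0$ costs at most $N/\delta$. For any $x$ that does at least as well, the set $O=\{i:w_i>0,\ |x_i-f_i|>\Lambda\}$ has size at most $aN$, where $a=(\delta\Lambda)^{-2}$. The cost of $x$ is at least the weighted least-squares residual over $S+\mathbb R^O$.

This residual is a quadratic form $f^\top A_Of$ in $N$ signs, with $0\preceq A_O\preceq I/\delta$. Each added dimension lowers the trace by at most $1/\delta$, so $\mathrm{tr}A_O\ge R_S(w)-aN/\delta$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$\Pr\big(|f^\top Af-\mathrm{tr}A|>u\big)\le2\exp\big(-c_0\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).$$

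For $u=\theta N/2$, the bound is $2e^{-c'N}$, where $c'$ does not depend on $\Lambda$. There are at most $(e/a)^{aN}$ sets $O$. Choose $\Lambda$ so large that $a/\delta\le\theta/2$ and $a\log(e/a)\le c'/2$, and take a union bound. □

We prove Theorem 4(b) assuming only $\dim S\le d+2$. We have $R_S(\mathbf 1_{\{1,\dots,N\}})\ge N-d-2$. Put $\theta=\eta/3$ and $j=\lceil(d+2)/(1-\theta)\rceil$, so that $j\le(1+\eta)d$ for large $d$. By Lemma 14, with probability at least $1-e^{-cd}$,

$$\mathcal L(\mathbf 1_{\{1,\dots,N\}})\ge(1-\theta)(N-j)\qquad\text{for all }N>j.$$

Concavity and homogeneity make $\mathcal L$ superadditive. Thus (25) gives $\mathcal L(p_0)\ge(1-\theta)T_j(p_0)$. This event does not depend on $\lambda$. Apply (26) with $\lambda_0=\eta/(3(\Lambda+2))$. □

### D.3 Random rankings and proof of Theorem 5

**Lemma 15.** *Let $w_1,\dots,w_m$ be independent, identically distributed, bounded and nonnegative, with $m\,\mathbb E[w_1/(1+w_1)]\ge d$. Every fixed subspace $U$ of dimension at most $d$ satisfies $\mathbb ER_U(w)\ge d$.*

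*Proof.* Let $\ell_i$ be the diagonal entries of the orthogonal projector onto $\mathrm{diag}(\sqrt w)U$. Then $R_U(w)=\sum_iw_i(1-\ell_i)$ and $\sum_i\ell_i\le d$. If $w_i=0$, then $\ell_i=0$. Otherwise $\ell_i=w_i/(w_i+a_i)$, where

$$a_i=\inf\Big\{\sum_{j\ne i}w_jx_j^2:\ x\in U,\ x_i=1\Big\}\in[0,\infty]$$

is independent of $w_i$. Put $\ell_i^*=w_i/(1+w_i)$. For $w_i>0$,

$$\ell_i-\ell_i^*=\frac{w_i}{(1+w_i)^2}F_i(w_i),\qquad F_i(w)=\frac{(1-a_i)(1+w)}{w+a_i}.$$

The function $F_i$ is nonincreasing, since $F_i'=-(1-a_i)^2/(w+a_i)^2$. For $a_i=\infty$, it equals $-(1+w)$.

Choose $\bar w>0$ so that $\mathbb E[(w_1-\bar w)w_1/(1+w_1)^2]=0$. Conditional on $a_i$, we may then subtract $F_i(\bar w)$ from $F_i(w_i)$ without changing the mean of $(w_i-\bar w)(\ell_i-\ell_i^*)$. Monotonicity shows that this mean is nonpositive. Summing gives

$$\mathbb E\sum_iw_i(\ell_i-\ell_i^*)\le\bar w\,\mathbb E\sum_i(\ell_i-\ell_i^*)\le0.$$

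Hence $\mathbb ER_U(w)\ge\mathbb E\sum_iw_i(1-\ell_i^*)=\mathbb E\sum_i\ell_i^*\ge d$. □

For Theorem 5, put $U=W(z_0^\perp)+\mathbb R\mathbf 1$. This subspace is deterministic, has dimension at most $d$, and satisfies $S=U+\mathbb Rx_0$. Let $\omega=p_0/\kappa_{(1+\eta)d}$. We replace these weights by bounded independent ones in two steps.

First, set $\omega_i'=\min\{\omega_i,1/\eta\}$ if $\omega_i\ge\eta$. Otherwise, independently set $\omega_i'=\eta$ with probability $\omega_i/\eta$, and $\omega_i'=0$ with the remaining probability. Monotonicity and Jensen's inequality give $\mathbb E\mathcal L(\omega)\ge\mathbb E\mathcal L(\omega')$. Coordinatewise comparison gives

$$\mathbb E\sum_i\frac{\omega_i'}{1+\omega_i'}\ge\frac1{1+\eta}\sum_i\frac{\omega_i}{1+\omega_i}=d,\qquad\mathbb E\,|\{i:\omega_i'>0\}|\le\frac{4d}\eta.$$

Second, draw $m$ fresh independent values from the common marginal law of the $\omega_i'$. Assign them to tokens in the order of $\omega'$, breaking ties uniformly, and call the result $w$. That order is a uniform permutation independent of the fresh values, so the $w_i$ are independent and identically distributed.

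At each positive level, the numbers of entries of $w$ and of $\omega'$ above that level have the same mean. Each is distributed as a sum of independent Bernoulli variables, with variance at most $4d/\eta$. Because the two vectors are ordered alike, $\|w-\omega'\|_1$ is the integral over levels of the absolute difference of these counts. Hence $\mathbb E\|w-\omega'\|_1=O_\eta(\sqrt d)$.

Apply Lemma 14 conditionally on $(p_0,w)$, with $\delta=\eta$ and $\theta=\eta^2/16$. Its exceptional event costs at most $2Ne^{-cN}/\eta=O_\eta(1)$ in expectation. Also $R_S(w)\ge R_U(w)-1/\eta$. Lemma 15 and the Lipschitz property of $\mathcal L$ now give

$$\mathbb E\mathcal L(\omega)\ge(1-\eta/4)d-O_\eta(\sqrt d).$$

Together with (26), this proves (15). For regular $p$, (24) turns it into the lower bound $(1-o(1))\lambda^2\kappa d/2$.

For the matching upper bound, note that $q/p_0=1+O(\lambda)$ uniformly. Thus $q$ is regular, and its water level $\kappa'$ equals $(1+o(1))\kappa$. The edit $x_i=\lambda f_iq_i/(q_i+\kappa')$ satisfies

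$$L(x-g)+\frac{\kappa'}2\|x\|^2\le e^\lambda\frac{\lambda^2}2\sum_i\frac{q_i\kappa'}{q_i+\kappa'}=e^\lambda\frac{\lambda^2}2\kappa'd.$$

Hence $\Phi_*\le(1+o(1))\lambda^2\kappa d/2$. As in Appendix C.3, the upper bound of Theorem 1 applies, uniformly over rankings and scores. On its exceptional event, use $\mathcal G_r\le D_{\rm KL}(p_0\|q)\le\lambda^2/2$, which is Hoeffding's lemma. That event has probability $e^{-\Omega(d)}=o(\kappa d)$. Generic readouts therefore attain the stated mean, and by averaging so does some fixed readout. □

### D.4 Proof of Proposition 7

At a prefix $y$, the optimal conditional law has the form

$$P^*(i\mid y)\propto P_0(i\mid y)\,e^{V_i+\lambda f_i}.$$

Here $f$ lists the signs at $y$, and the continuation values $V_i$ depend only on signs at longer prefixes.

Condition on those later signs. Apply Appendix D.2 with the baseline $\tilde p\propto P_0(\cdot\mid y)e^V$ and the subspace $S+\mathbb RV$, which has dimension at most $d+2$. Since $\tilde p\ge e^{-2\lambda}P^*(\cdot\mid y)$, we can adjust the constants so that, except with conditional probability $e^{-cd}$, every law $p$ with logits in $\mathrm{range}(W)$ satisfies

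$$D_{\rm KL}\big(p\,\|\,P^*(\cdot\mid y)\big)\ge(1-\eta)\frac{\lambda^2}2\,T_{(1+\eta)d}\big(P^*(\cdot\mid y)\big).$$

Call $y$ exceptional if this fails. Revealing signs from longer prefixes to shorter ones shows that any $j$ given prefixes of one sequence are all exceptional with probability at most $e^{-cdj}$. There are at most $(2m)^n$ choices of a sequence and a subset of its proper prefixes. With probability at least $1-(2m)^{-n}$, every sequence therefore has at most $2n\log(2m)/(cd)$ exceptional prefixes.

Sum the displayed inequality over the remaining prefixes, and use the chain rule for KL and the fact that tail masses are at most one. □
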